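# The exact range of quantile crossing for combined regression quantiles under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combining regression quantiles over a window of levels has been observed to reduce quantile crossing. We determine by how much. The *crossing range* is the largest distance between two target levels whose fits cross on the support of the design. In a linear location-scale model, we prove that it equals $(1+o_p(1))\log n/(nI)$, where $I$ solves a finite-dimensional variational problem. The law appears to be new even without combining. In that case $I$ does not depend on the error distribution, and $1/I\approx4.36$ for one uniform covariate and constant scale. Averaging $K$ levels shortens the crossing range by a factor of at most $K$, and this bound is sharp. Under a recently proposed window rule, averaging can also lengthen it, by a factor arbitrarily close to $8/3$. We also find the critical width above which averaging over a full window removes all crossing.

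**Keywords:** Quantile regression, quantile crossing, heteroscedasticity, Erdős–Rényi law

## 1 Introduction

Regression quantiles are fitted one level at a time, so the fitted planes need not be ordered. Kim and Jung estimate a target quantile by combining the fits at $K$ levels in a window around it. Their theory concerns variance, but their data analyses also show fewer crossings. We ask how much crossing survives the combination, and how the answer depends on $K$ and on the window.

Earlier work on crossing is of two kinds. The first removes it, by constraints (Bondell et al, 2010), by rearrangement (Chernozhukov et al, 2010), or by smoothing across levels with the smallest bandwidth that works (Rodrigues and Fan, 2017). The second studies the unmodified fits, which are ordered at the design centroid (Bassett and Koenker, 1982).

The closest results belong to the second kind. Neocleous and Portnoy (2008) showed that crossing disappears, with probability tending to one, on grids of levels with mesh somewhat larger than $n^{-1/2}$. Portnoy (2012) obtained Gaussian approximations for increments over gaps $n^{-b}$, $b<1$. Both papers allow general linear quantile models, but neither identifies the gap at which crossing stops. For the location-scale model we find this gap, including its constant, which differs from the one a Gaussian approximation would suggest.

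- **Exact crossing range**: We prove matching upper and lower bounds for smooth deterministic levels and weights, including the single quantile estimator (Theorem 6).
- **Gain from combining**: We give the best possible bounds on the effect of equal weighting (Theorem 7 and Proposition 9).
- **Critical window width**: We locate the width at which the moving average of regression quantiles becomes monotone (Theorem 8).

The main theorem is a law of the type introduced by Erdős and Rényi (1970); see Deheuvels and Mason (1992) for increments of one-sample quantile processes. Regression quantiles have no representation by independent spacings. We instead combine Cramér's exponential tilting with a concentration function bound and a conditioning argument. The conditioning uses the observation behind the finite-sample density of Koenker and Bassett (1978).

Section 2 gives the model and assumptions. Section 3 proves the limit law. Section 4 applies it to the choice of window, and Section 5 concludes.

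## 2 Overview of combined quantile regression and its crossing range

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. observations from

$$y=x^\top\beta+x^\top\gamma\,\epsilon,$$

where $x\in\mathbb R^p$, $p\ge2$ is fixed, and $\epsilon$ is independent of $x$. The error has distribution function $F$ and quantile function $\xi$. With $\rho_t(u)=u(t-\mathbf 1\{u<0\})$, the weighted regression quantile (Koenker and Zhao, 1994) is any measurable choice of

$$\hat\beta_t\in\arg\min_b\sum_{i=1}^n\frac{\rho_t(y_i-x_i^\top b)}{x_i^\top\hat\gamma}.$$

Fix a nondegenerate compact interval $T\subset(0,1)$. For $\tau\in T$, the combined estimator and its underlying error quantile are

$$\hat\beta^C_\tau=\sum_{k=1}^Kw_k(\tau)\hat\beta_{\tau_k(\tau)},\qquad q(\tau)=\sum_{k=1}^Kw_k(\tau)\xi(\tau_k(\tau)).$$

We make four assumptions.

**(A1)** The support $\mathcal X$ of $x$ is compact, $x^\top\gamma>0$ on $\mathcal X$, and $\mathbb P(x^\top d=0)=0$ for all $d\ne0$.

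**(A2)** $F$ is continuous and has a positive, locally Lipschitz density $f$ on $\{0<F<1\}$.

**(A3)** $\hat\gamma=\kappa\gamma+O_p(n^{-1/2})$ for some $\kappa>0$.

**(A4)** The functions $\tau_k$ and $w_k$ are deterministic and $C^1$ on $T$. They satisfy $0<\tau_1<\dots<\tau_K<1$, $\lambda_k:=\tau_k'>0$, $\sum_kw_k=1$ and $q'>0$.

Assumption (A1) allows an intercept together with covariates that have a joint density. In (A3), $\hat\gamma$ may be computed from the same sample. Given such levels, (A4) holds for equal weights. It also holds for the theoretical optimal weights of Kim and Jung when $f$ is $C^1$, since these give $q=\xi$.

The fits at $\tau<\tau'$ *cross* if $x^\top\hat\beta^C_{\tau'}<x^\top\hat\beta^C_\tau$ for some $x\in\mathcal X$. The *crossing range* is

$$\Delta_n=\sup\{\tau'-\tau:\ \tau<\tau'\text{ in }T,\text{ and the fits at }\tau,\tau'\text{ cross}\},$$

with $\sup\emptyset=0$.

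Put $z=x/(x^\top\gamma)$, and let $\mathcal Z$ be its support. Write $\mu=\mathbb Ez$, $Q=\mathbb Ezz^\top$, $f_t=f(\xi(t))$ and $\ell=\log n$. Then $z^\top\gamma=1$, $Q$ is positive definite, and $Q\gamma=\mu$. By equivariance we take $\beta=0$.

We abbreviate "with probability tending to one" to *whp*. The positive constants $c,C$ may change from line to line. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform.

## 3 The crossing range of the combined estimator

### 3.1 Definition of the crossing exponent

For $d,\theta\in\mathbb R^p$, let $s_d=s_d(z)=\operatorname{sgn}(z^\top d)$ and define

$$\Lambda(d,\theta)=\mathbb E\big[|z^\top d|\,(e^{s_d\theta^\top z}-1)\big],\qquad \phi(d,\theta)=\theta^\top\mu-\Lambda(d,\theta),\qquad J(d)=\sup_\theta\phi(d,\theta).$$

The function $J$ will be the large deviation rate of the normalized increment $nf_t(\hat\beta_{t+m/n}-\hat\beta_t)/m$. Increments that produce no crossing form the cone $\mathcal C=\{d:\min_{\mathcal Z}z^\top d\ge0\}$.

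**Lemma 1.** *Suppose (A1) holds.*

*(i) $J:\mathbb R^p\to[0,\infty]$ is continuous. The set $\{J<\infty\}$ is an open cone containing $\mathcal C\setminus\{0\}$. On this set the supremum is attained, at a $\theta$ satisfying*

$$\mathbb E\big[z\,(z^\top d)\,e^{s_d\theta^\top z}\big]=\mu.\tag{1}$$

*(ii) $J(d)=0$ if and only if $d=\gamma$. Moreover, $J(d)\ge c\|d\|-C$.*

*Proof.* (i) The function $\phi$ is jointly continuous, concave in $\theta$, and zero at $\theta=0$. Thus $J$ is lower semicontinuous, and so is continuous wherever it is infinite. Clearly $J(0)=\infty$.

For $d\ne0$, call $v\ne0$ an *escape direction* if $s_dz^\top v\le0$ a.s. and $\mu^\top v\ge0$. By (A1), the first inequality is then a.s. strict. Hence $\liminf_{r\to\infty}\phi(d,A\gamma+rv)\ge A$ for every $A$, and $J(d)=\infty$.

If there is no escape direction, $\phi(d,\cdot)\to-\infty$ along every ray. By concavity, it is negative on some sphere centered at the origin. This persists for nearby $d$. Locally, $J$ is therefore a maximum over a fixed ball, so it is finite and continuous. Equation (1) is the first-order condition.

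Finally, escape directions depend on $d$ only through $s_d$, and there are none when $s_d=1$ a.s.

(ii) The gradient of $\phi(d,\cdot)$ at zero is $Q(\gamma-d)$, which gives the first claim. For the second, take $\theta=-d/\|d\|$ and use $\min_{\|v\|=1}\mathbb E[|z^\top v|(1-e^{-|z^\top v|})]>0$. □

For $\mathbf d=(d_1,\dots,d_K)$, set

$$a_k(\tau)=\frac{w_k(\tau)\lambda_k(\tau)}{f_{\tau_k(\tau)}\,q'(\tau)},\qquad G(\tau,\mathbf d)=\min_{z\in\mathcal Z}\Big\{1+\sum_ka_k(\tau)(z^\top d_k-1)\Big\}.$$

The *crossing exponent* is

$$I=\inf\Big\{\sum_k\lambda_k(\tau)J(d_k):\ \tau\in T,\ G(\tau,\mathbf d)\le0\Big\}.\tag{2}$$

Since $p\ge2$, the boundary $\partial\mathcal C$ contains a nonzero point. By Lemma 1, $J$ is then finite along some ray outside $\mathcal C$. As some $a_k$ is positive, $I<\infty$. Lemma 1 also shows that the infimum is attained and positive.

The infimum is unchanged if we require $G<0$ and $\tau$ interior to $T$. Indeed, replacing each $d_k$ by $\gamma+(1+\eta)(d_k-\gamma)$ makes $G\le-\eta$, and $J$ is continuous.

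For the single quantile estimator ($K=1$, $\tau_1=\tau$), the exponent is

$$I_1=\min\{J(d):\min\nolimits_{\mathcal Z}z^\top d\le0\}.$$

It depends on neither $F$ nor $T$, and it has a simpler form.

**Lemma 2.** *Under (A1), $J(d)>I_1$ for every $d\notin\mathcal C$, and*

$$e^{-I_1}=\max_{d\in\partial\mathcal C,\ \mu^\top d=1}\ \min_\theta\ \mathbb E\big[(z^\top d)\,e^{\theta^\top(z-\mu)}\big].\tag{3}$$

*Proof.* Let $d\notin\mathcal C$ have $J(d)<\infty$, and take $\theta$ as in (1). Let $g(z,u)=e^{s_d\theta^\top z}$ for $u$ between $0$ and $z^\top d$, and $g(z,u)=1$ otherwise. Define

$$N(h)=\mathbb E\Big[z\int_0^{z^\top h}g(z,u)\,du\Big].$$

By (1), $N(d)=\mu$ and $\mathbb E\int_{\mathbb R}(g\log g-g+1)\,du=J(d)$.

The map $N$ is the gradient of a strongly convex function, so it is a homeomorphism of $\mathbb R^p$. Also, $N(h)-Qh$ is bounded. Therefore $h_r=N^{-1}(r\mu)$ is continuous in $r$, with $h_1=d$ and $h_r/r\to\gamma\in\operatorname{int}\mathcal C$ as $r\to\infty$. Choose $r>1$ with $h_r\in\partial\mathcal C$. For any $v$, the inequality $ga-e^a\le g\log g-g$ gives

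$$r\,\phi(h_r/r,v)=\mathbb E\int_0^{z^\top h_r}\big(g\,v^\top z-e^{v^\top z}+1\big)\,du\le J(d).$$

Hence $I_1\le J(d)/r<J(d)$, and the minimum defining $I_1$ is attained on $\partial\mathcal C$.

Now take $d\in\partial\mathcal C$ with $\mu^\top d=1$, and $r>0$. Maximizing $\phi(rd,\theta+A\gamma)$ first over $A$ yields

$$J(rd)=r-1-\log r-\min_\theta\log\mathbb E\big[(z^\top d)e^{\theta^\top(z-\mu)}\big].$$

This is smallest at $r=1$, which proves (3). □

Formula (3) has a direct interpretation. Between two planes that touch on the design, the covariates have their law reweighted by $z^\top d$. For both planes to be regression quantiles, these covariates must nevertheless average to about $\mu$.

### 3.2 Increments of the regression quantile process

Throughout this subsection, (A1)–(A3) hold and $T_0\subset(0,1)$ is any compact interval. Define

$$S_n(b,t)=\sum_iz_i\big(\mathbf 1\{\epsilon_i\le z_i^\top b\}-t\big),\qquad \chi_i(b,b')=\mathbf 1\{\epsilon_i\le z_i^\top b'\}-\mathbf 1\{\epsilon_i\le z_i^\top b\}.$$

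Let $\mathcal T_n$ be the set of points within $\sqrt{\ell/n}$ of $\{\gamma\xi(t):t\in T_0\}$. Let $[b]$ be a nearest point to $b$ in $n^{-1}\mathbb Z^p$, and put $r_n=\ell/\sqrt{\log\ell}$. The sample mean $\bar z$ satisfies $\|\bar z-\mu\|\le\sqrt{\ell/n}$ whp.

**Lemma 3.** *(i) Uniformly over $t\in T_0$, $\hat\beta_t-\gamma\xi(t)=O_p(n^{-1/2})$ and $S_n(\hat\beta_t,t)=O_p(1)$.*

*(ii) Fix a bounded measurable $\psi$. Whp, for all $b,b'\in\mathcal T_n$, we have $\sum_i|\chi_i(b,[b])|\le r_n$ and*

$$\Big|\sum_i\psi(z_i)\chi_i(b,b')-n\mathbb E[\psi(z_1)\chi_1(b,b')]\Big|\le C\big(\sqrt{n\ell\|b'-b\|}+\ell\big).$$

*(iii) Whp, for all $t<t'$ in $T_0$, with $m=n(t'-t)$,*

$$\big\|\hat\beta_{t'}-\hat\beta_t-\gamma\{\xi(t')-\xi(t)\}\big\|\le C(\sqrt{m\ell}+\ell)/n.$$

*Proof.* (i) Put $\eta=\hat\gamma/\kappa-\gamma$. Whp, $\hat\beta_t$ minimizes $\sum_i\omega_i\rho_t(\epsilon_i-z_i^\top b)$, where

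$$\omega_i=(1+z_i^\top\eta)^{-1}=1-z_i^\top\eta+O_p(1/n)$$

uniformly in $i$. Almost surely no plane contains more than $p$ observations. The subgradient condition therefore gives

$$S_n(\hat\beta_t,t)=M_n(\hat\beta_t,t)\,\eta+O_p(1),\qquad M_n(b,t)=\sum_iz_iz_i^\top\big(\mathbf 1\{\epsilon_i\le z_i^\top b\}-t\big).\tag{4}$$

Since $M_n=O(n)$, we first obtain $S_n(\hat\beta_t,t)=O_p(\sqrt n)$.

Half-spaces form a VC class, so $S_n$ and $M_n$ are uniformly within $O_p(\sqrt n)$ of their means (van der Vaart and Wellner, 1996). For $v=b-\gamma\xi(t)$, assumptions (A1) and (A2) give

$$v^\top\mathbb ES_n(b,t)\ge cn\|v\|\min(\|v\|,1).$$

The first claim follows. It implies $M_n(\hat\beta_t,t)=O_p(\sqrt n)$, and (4) then gives the second.

(ii) For a lattice point $b$ within $C/n$ of $\mathcal T_n$, the number of $i$ with $|\epsilon_i-z_i^\top b|\le C/n$ is binomial with bounded mean. It exceeds $r_n$ with probability at most $(C/r_n)^{r_n}$, which decays faster than any power of $n$. There are polynomially many such lattice points, so the first claim holds.

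Since $\mathbb E\chi_1^2\le C\|b'-b\|$, Bernstein's inequality and a union bound give the second claim for lattice pairs. The first claim extends it to all pairs.

(iii) Let $D=n(\hat\beta_{t'}-\hat\beta_t)$ and $\bar f=(t'-t)/\{\xi(t')-\xi(t)\}$. If $b,b'$ are within $\sqrt{\ell/n}$ of $\gamma\xi(t),\gamma\xi(t')$, then (A2) gives

$$F(z^\top b')-F(z^\top b)=z^\top(b'-b)\{\bar f+O(\sqrt{\ell/n})\}.\tag{5}$$

By (i), $\sum_iz_i\chi_i(\hat\beta_t,\hat\beta_{t'})=m\bar z+O(\ell)$ whp. Using (ii), (5) and $m+\|D\|=O(n)$, we obtain

$$\bar fQD=m\mu+O\big(\sqrt{\ell\|D\|}+\sqrt{\ell m}+\ell\big).$$

Thus $\|D\|\le C(m+\ell)$. Substituting this bound back gives $D=m\gamma/\bar f+O(\sqrt{m\ell}+\ell)$. □

The next lemma bounds the probability that prescribed planes are approximate regression quantiles. Write $J_B(d)=\max_{\|\theta\|\le B}\phi(d,\theta)$.

**Lemma 4.** *Fix $B,c_0,C_0>0$. Consider deterministic levels $t_1,\dots,t_K\in T_0$ at least $c_0$ apart, and deterministic*

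$$t_k'=t_k+m_k/n,\qquad b_k'=b_k+m_kd_k/(nf_{t_k}),$$

*where $0<m_k\le C_0\ell$, $\|d_k\|\le C_0$ and $\|b_k-\gamma\xi(t_k)\|\le C_0\sqrt{\ell/n}$. Let $H$ be the event that $\|\bar z-\mu\|\le\sqrt{\ell/n}$ and all the vectors $S_n(b_k,t_k)$, $S_n(b_k',t_k')$ have norm at most $C_0r_n$. Then*

$$\mathbb P(H)\le n^{-Kp/2}\exp\Big\{-\sum_km_kJ_B(d_k)+o(\ell)\Big\}.$$

*Proof.* Let $\theta_k$ attain $J_B(d_k)$, and put $g_i=\sum_k\theta_k^\top z_i\,\chi_i(b_k,b_k')$. For large $n$, at most one term of this sum is nonzero. Therefore

$$n\log\mathbb Ee^{g_1}=\sum_km_k\Lambda(d_k,\theta_k)+o(1).$$

On $H$ we have $\sum_ig_i=\sum_km_k\theta_k^\top\mu+o(\ell)$. Let $\tilde{\mathbb P}$ make the observations i.i.d. with density $e^{g_1}/\mathbb Ee^{g_1}$ relative to their original law. Then

$$\mathbb P(H)\le\exp\Big\{-\sum_km_kJ_B(d_k)+o(\ell)\Big\}\,\tilde{\mathbb P}(H).$$

Under $\tilde{\mathbb P}$, the vector $\mathbf S=(S_n(b_k,t_k))_{k\le K}$ is a sum of $n$ bounded i.i.d. vectors. Their covariance is

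$$\big(\min(t_j,t_k)-t_jt_k\big)_{j,k}\otimes Q+o(1),$$

which is uniformly positive definite. Their characteristic function thus satisfies $|\varphi(u)|\le e^{-c\|u\|^2}$ on a fixed ball $\|u\|\le\delta$.

Esseen's inequality (Esseen, 1966; Tao and Vu, 2006, Lemma 7.17) states that every random vector $X$ in $\mathbb R^N$ satisfies

$$\sup_v\mathbb P(\|X-v\|\le1)\le C_{N,\delta}\int_{\|u\|\le\delta}\big|\mathbb Ee^{\mathrm iu^\top X}\big|\,du.$$

For $\mathbf S$, the right side is $O(n^{-Kp/2})$. Covering by unit balls gives $\tilde{\mathbb P}(H)\le Cr_n^{Kp}n^{-Kp/2}$, as required. □

For the converse, we construct many conditionally independent opportunities for a prescribed increment to occur.

**Lemma 5.** *Fix a finite set $\mathcal D\subset\{J<\infty\}$ and $C_0>0$. For each $n$, take deterministic triples $(t_j,m_j,d_j)$ with $d_j\in\mathcal D$ and $0<m_j\le C_0\ell$, where the levels $t_j\in T_0$ are at least $\ell^2/n$ apart. Put $t_j^\pm=t_j\pm m_j/(2n)$. There are a $\sigma$-field $\mathcal F$ and events $E_j$ such that the following hold whp.*

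*(i) Given $\mathcal F$, the $E_j$ are independent, and $\mathbb P(E_j\mid\mathcal F)\ge\exp\{-m_jJ(d_j)-o(\ell)\}$.*

*(ii) For every $j$ such that $E_j$ occurs, and all $t,t'$ within $1/n$ of $t_j^-,t_j^+$ respectively,*

$$nf_{t_j}(\hat\beta_{t'}-\hat\beta_t)=m_jd_j+o(\ell).$$

*Proof.* **Step 1: conditioning.** Let $\tilde\beta_t$ be the regression quantile computed with $\hat\gamma=\gamma$. Lemma 3 applies to it, on a slightly larger interval than $T_0$.

For fixed $t$, it is a.s. unique and interpolates exactly $p$ observations. Indeed, nonuniqueness would make the objective constant on a segment along which $p-1$ residuals vanish. If $v$ is the direction of that segment, the remaining observations would satisfy $\sum_i(\delta_i-t)z_i^\top v=0$ for some $\delta_i\in\{0,1\}$. The direction $v$ is orthogonal to the $p-1$ interpolated covariates, so it is determined by them and is not parallel to $\gamma$. By (A1), $z^\top v$ is then atomless, and the equality has probability zero.

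Put $L=\ell^{3/2}$ and $b_j^\pm=\tilde\beta_{t_j\pm L/n}$. Let $\mathcal F$ be generated by all the $z_i$, all the $b_j^\pm$, and the signs (including zeros) of all $\epsilon_i-z_i^\top b_j^\pm$.

By the subgradient condition, optimality of a plane depends only on the covariates and the residual signs. Fix the covariates, the indices of the interpolated observations, and their errors. The event that these observations determine the $b_j^\pm$, with prescribed residual signs, is then either empty or a product of intervals in the remaining errors. Given $\mathcal F$, the remaining errors are therefore independent, each with law $F$ restricted to an interval.

By Lemma 3(iii), whp the planes $b_j^\pm$ are strictly ordered on $\mathcal Z$ according to their levels. The index sets

$$\mathcal N_j=\{i:z_i^\top b_j^-<\epsilon_i<z_i^\top b_j^+\}$$

are then disjoint. We now omit the index $j$. Lemma 3 and (5) give whp, simultaneously for all $j$,

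$$h_i:=nf_t\,z_i^\top(b^+-b^-)=2L\{1+O(\ell^{-1/4})\},\qquad\sum_{i\in\mathcal N}\psi(z_i)=2L\{\mathbb E\psi(z)+O(\ell^{-1/4})\}.\tag{6}$$

Here $\psi$ ranges over the finitely many bounded functions used below. We work on the $\mathcal F$-measurable event where these properties hold, the planes are within $\sqrt{\ell/n}$ of their targets, and $\|\bar z-\mu\|\le\sqrt{\ell/n}$.

Let $b^0=(b^++b^-)/2$ and $U_i=nf_t(\epsilon_i-z_i^\top b^0)$ for $i\in\mathcal N$. By (A2), their conditional joint density is within a factor $\{1+O(L/n)\}^{O(L)}=1+o(1)$ of that of independent uniform variables on $(-h_i/2,h_i/2)$. It suffices to bound probabilities under this uniform law.

**Step 2: tilting.** Define

$$\zeta^\pm=b^0\pm\frac{md}{2nf_t},\qquad V=\sum_iz_i\chi_i(\zeta^-,\zeta^+)=\sum_{i\in\mathcal N}s_d(z_i)z_i\,\mathbf 1\{|U_i|<m|z_i^\top d|/2\}.$$

The $i$th indicator has mean $m|z_i^\top d|/h_i=O(\ell^{-1/2})$. Take $\theta$ as in (1), and let $\tilde{\mathbb P}$ be the uniform law tilted by $e^{\theta^\top V}$. By (6) and (1),

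$$\log\mathbb Ee^{\theta^\top V}=m\Lambda(d,\theta)+O(\ell^{3/4}),\qquad\tilde{\mathbb E}V=m\mu+O(\ell^{3/4}).\tag{7}$$

Let $S^\pm=S_n(\zeta^\pm,t^\pm)$. Their difference $S^+-S^-=V-m\bar z$ has tilted mean $O(\ell^{3/4})$.

Under $\tilde{\mathbb P}$, the $U_i$ remain independent and symmetric about zero. Hence, for $i\in\mathcal N$,

$$\tilde{\mathbb P}(\epsilon_i\le z_i^\top\zeta^+)+\tilde{\mathbb P}(\epsilon_i\le z_i^\top\zeta^-)=1.$$

It follows that

$$\tilde{\mathbb E}(S^++S^-)=S_n(b^+,t+L/n)+S_n(b^-,t-L/n)+O(1)=O(1).$$

The coordinates of $S^\pm$ have variance $O(L)$. By Chebyshev's inequality, with $\tilde{\mathbb P}$-probability $1-o(1)$,

$$\|S^+\|\le\ell^{4/5},\qquad\|S^-\|\le\ell^{4/5}.\tag{8}$$

Choose small neighborhoods $A_1,\dots,A_p$ of $p$ linearly independent points of $\mathcal Z$. They can be chosen so that, for some $c_1>0$ and every unit vector $v$, one $A_r$ has $z^\top v\ge c_1$ throughout or $z^\top v\le-c_1$ throughout. Consider the $4p$ sets

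$$\{(z,\epsilon):z\in A_r,\ 0<\pm(\epsilon-z^\top\zeta)<\ell^{9/10}/n\},\qquad r\le p,\quad\zeta\in\{\zeta^-,\zeta^+\}.$$

Each $U_i$ has tilted density at least $c/L$ on its interval. By (6), each $A_r$ contains $z_i$ for at least $cL$ indices $i\in\mathcal N$. So, with $\tilde{\mathbb P}$-probability $1-o(1)$, each of the $4p$ sets contains at least $c_2\ell^{9/10}$ observations, for a fixed $c_2>0$.

Let $E$ be the event that these counts and (8) hold. Given $\mathcal F$, it depends only on the errors indexed by $\mathcal N$, which proves conditional independence. On $E$ we have $V=m\mu+O(\ell^{4/5})$. Reversing the tilt and using (7),

$$\mathbb P(E\mid\mathcal F)\ge\exp\{m\Lambda(d,\theta)-m\theta^\top\mu-O(\ell^{4/5})\}.$$

This proves (i).

**Step 3: locating the estimator.** Suppose $E$ occurs and $\|b-\zeta^\pm\|\ge\ell^{9/10}/(c_1n)$. With $v=(b-\zeta^\pm)/\|b-\zeta^\pm\|$,

$$v^\top\{S_n(b,t^\pm)-S^\pm\}=\sum_i|z_i^\top v|\,|\chi_i(\zeta^\pm,b)|\ge c_1c_2\ell^{9/10}.$$

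By (8), $\|S_n(b,t^\pm)\|\ge c\ell^{9/10}$. On the other hand, Lemma 3(i) gives $S_n(\hat\beta_u,t^\pm)=O_p(1)$, uniformly over $j$ and $|u-t^\pm|\le1/n$. Thus whp each such $\hat\beta_u$ lies within $\ell^{9/10}/(c_1n)$ of $\zeta^\pm$. This proves (ii). □

### 3.3 The limit law

**Theorem 6.** *Suppose (A1)–(A4) hold, and let $I$ be given by (2).*

*(i) The crossing range satisfies*

$$\frac{n\Delta_n}{\log n}\xrightarrow{p}\frac1I.$$

*(ii) The same threshold applies to a prescribed grid. If $\delta_n>0$ is deterministic and $\limsup n\delta_n/\log n<1/I$, then whp two adjacent fits on $T\cap\delta_n\mathbb Z$ cross.*

*Proof.* Choose $T_0$ to contain all combining levels in its interior. For $\tau<\tau'$, write

$$m=n(\tau'-\tau),\qquad t_k=\tau_k(\tau),\qquad t_k'=\tau_k(\tau'),\qquad m_k=n(t_k'-t_k).$$

With $R_t=\hat\beta_t-\gamma\xi(t)$, Lemma 3(i) gives whp

$$\hat\beta^C_{\tau'}-\hat\beta^C_\tau=\gamma\{q(\tau')-q(\tau)\}+\sum_kw_k(\tau')(R_{t_k'}-R_{t_k})+O\big((\tau'-\tau)\sqrt{\ell/n}\big).$$

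Since $\min_Tq'>0$, Lemma 3(iii) provides a constant $A$ such that whp no pair with $m\ge A\ell$ crosses.

Fix any $\alpha>0$. For $\alpha\ell/2\le m\le A\ell$, the same lemma shows that whp the vectors

$$\hat d_k=nf_{t_k}(\hat\beta_{t_k'}-\hat\beta_{t_k})/m_k$$

are bounded by a constant $C_1$. Since $m_k=m\lambda_k(\tau)\{1+o(1)\}$, the expansion above becomes

$$\min_{z\in\mathcal Z}z^\top(\hat\beta^C_{\tau'}-\hat\beta^C_\tau)=(\tau'-\tau)\,q'(\tau)\,\{G(\tau,\hat{\mathbf d})+o(1)\}.\tag{9}$$

**Upper bound.** Let $\alpha>1/I$, and choose $I'\in(1/\alpha,I)$. There is a $B$ such that

$$G(\tau,\mathbf d)\le1/B\ \text{ and }\ \max_k\|d_k\|\le C_1+1\quad\Longrightarrow\quad\sum_k\lambda_k(\tau)J_B(d_k)\ge I'.\tag{10}$$

Otherwise, take a convergent subsequence of counterexamples as $B\to\infty$. The $J_B$ are continuous and increase to $J$, so the limit would contradict (2).

Suppose a pair with $\alpha\ell\le m\le A\ell$ crosses. Round $\tau,\tau'$ to $T\cap n^{-1}\mathbb Z$, and round the $2K$ component fits to $n^{-1}\mathbb Z^p$. By Lemma 3 and (9), whp this produces a tuple $(\tau,\tau',(b_k,b_k')_{k\le K})$ that satisfies the conditions of Lemma 4 and the hypothesis of (10), and whose event $H$ occurs.

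There are $O(n\ell)$ choices of $(\tau,\tau')$. For each $k$, there are $O((n\ell)^{p/2})$ choices of $b_k$ and then $O(\ell^p)$ choices of $b_k'$. By Lemma 4 and (10), the union of the corresponding events has probability at most

$$n^{1+Kp/2+o(1)}\cdot n^{-Kp/2-\alpha I'+o(1)}\to0.$$

Hence $\Delta_n\le\alpha\ell/n$ whp.

**Lower bound.** Let $0<\alpha<1/I$, and let $m\in[\alpha\ell/2,\alpha\ell]$ be deterministic. Choose $\tau^0$ interior to $T$ and $\mathbf d$ such that

$$G(\tau^0,\mathbf d)<0,\qquad\alpha\sum_k\lambda_k(\tau^0)J(d_k)<1.$$

Take $M=n^{1-o(1)}$ deterministic points $\tau^{(j)}$ within $1/\ell$ of $\tau^0$ and at least $\ell^3/n$ apart. Apply Lemma 5 to the $KM$ intervals

$$[\tau_k(\tau^{(j)}),\ \tau_k(\tau^{(j)}+m/n)],$$

assigning $d_k$ to those with index $k$.

Call $j$ successful if all its $K$ events occur. Whp, given $\mathcal F$, the successes are independent and each has probability at least $n^{-1+\eta}$, for a fixed $\eta>0$. Since $(1-n^{-1+\eta})^M\to0$, whp some $j$ is successful. For that $j$, Lemma 5(ii) and (9) show that

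$$\text{the fits at }\tau\text{ and }\tau+m/n\text{ cross whenever }|\tau-\tau^{(j)}|\le c/n.\tag{11}$$

Taking $m=\alpha\ell$ completes the proof of (i).

For (ii), choose $\alpha<1/I$ with $n\delta_n\le\alpha\ell$ for large $n$. Take $m$ to be a multiple of $n\delta_n$, and place the $\tau^{(j)}$ on the grid. By (11), two grid fits cross, and so two adjacent grid fits cross. □

## 4 Effect of the combining window

### 4.1 Averaging finitely many levels

Consider equal weights on $K\ge2$ levels

$$\tau_k=\tau+u_kc_\tau,\qquad u_k=-1+\frac{2(k-1)}{K-1}.$$

The window width $c_\tau>0$ is $C^1$, keeps the levels in $(0,1)$, and satisfies $|c_\tau'|<1$. Then $\sum_k\lambda_k=K$, and the smallest value of any $\lambda_k$ is $\lambda_*=1-\max_T|c_\tau'|$.

By Theorem 6, the ratio of the single quantile crossing range to the combined crossing range converges in probability to $\Gamma=I/I_1$. We call $\Gamma$ the *gain*.

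**Theorem 7.** *Suppose (A1)–(A3) hold.*

*(i) $\lambda_*<\Gamma\le K$.*

*(ii) For every design, the infimum of $\Gamma$ over error distributions equals $\lambda_*$.*

*(iii) $\Gamma\ge c\,Kf_{\min}/f_{\max}$. Here $f_{\min}$ and $f_{\max}$ are the extremes of $f_t$ over the combining levels, and $c>0$ depends only on the law of $z$.*

*Proof.* With equal weights, the $a_k$ are proportional to $\lambda_k/f_{\tau_k}$ and sum to one. Thus $G=\min_z\sum_ka_kz^\top d_k$. Let $d^*$ attain $I_1$.

(i) Taking every $d_k=d^*$ gives $I\le KI_1$. At a minimizer of (2), some $z\in\mathcal Z$ has $\sum_ka_kz^\top d_k\le0$. If every $z^\top d_k$ is zero, the cost is at least $KI_1$. Otherwise some $z^\top d_k$ is negative, and Lemma 2 shows that the cost exceeds $\lambda_*I_1$.

(ii) Choose $(\tau,k)$ with $\lambda_k(\tau)=\lambda_*$. Any positive smooth function on $[0,1]$ can serve as $\xi'(t)=1/f_t$, so we can make $a_k(\tau)$ arbitrarily close to one. Set $d_k=\gamma+(d^*-\gamma)/a_k$ and $d_j=\gamma$ for $j\ne k$. Then $G\le0$. By continuity of $J$, the cost tends to $\lambda_*I_1$ as $a_k\to1$.

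(iii) Put $\delta=1/(2\max_{\mathcal Z}\|z\|)$. Lemma 1 gives $J(d)\ge c(\|d-\gamma\|-\delta)$. The constraint $G\le0$ forces $\sum_ka_k\|d_k-\gamma\|\ge2\delta$, and so $\sum_ka_kJ(d_k)\ge c\delta$. The claim follows because $\lambda_k/a_k\ge Kf_{\min}/f_{\max}$. □

A window of constant width has $\lambda_*=1$, so it always shortens the crossing range. For equal weights, Kim and Jung suggest $c_\tau=0.625\min(\tau,1-\tau)$ on the basis of experiments with nonlinear fits. For $T$ on either side of $1/2$, this rule has $\lambda_*=3/8$. Applied to linear fits, it can therefore lengthen the crossing range by a factor arbitrarily close to $8/3$. This happens when the slowest-moving level passes through a deep valley of the error density.

### 4.2 The smallest window that removes crossing

Since $I<\infty$, no combination satisfying (A4) removes crossing entirely. Letting $K\to\infty$ with equal weights and a constant width $c_n$ gives

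$$\bar\beta_\tau=\frac1{2c_n}\int_{\tau-c_n}^{\tau+c_n}\hat\beta_t\,dt.$$

We take $c_n>0$ deterministic, with all windows inside a fixed compact interval $T_0\subset(0,1)$.

**Theorem 8.** *Suppose (A1)–(A3) hold. The probability that $\tau\mapsto x^\top\bar\beta_\tau$ is nondecreasing on $T$ for every $x\in\mathcal X$ tends to*

$$1\quad\text{if }\ \liminf\frac{nc_n}{\log n}>\frac1{2I_1},\qquad\qquad 0\quad\text{if }\ \limsup\frac{nc_n}{\log n}<\frac1{2I_1}.$$

*Proof.* The function $\bar\beta_\tau$ is absolutely continuous, with derivative $(\hat\beta_{\tau+c_n}-\hat\beta_{\tau-c_n})/(2c_n)$ almost everywhere. The first claim follows from Theorem 6(i) for the single quantile estimator on $T_0$.

For the second, choose $\alpha<1/I_1$ with $2nc_n\le\alpha\ell$ for large $n$. Let $m\in[\alpha\ell/2,\alpha\ell]$ be a multiple of $2nc_n$. Monotonicity would imply that $\hat\beta_t$ and $\hat\beta_{t+2c_n}$ do not cross for almost every $t\in T-c_n$. By telescoping, $\hat\beta_t$ and $\hat\beta_{t+m/n}$ would not cross for almost every $t$ at distance at least $2m/n$ from the ends of $T$. Whp this contradicts (11), applied to the single quantile estimator. □

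At widths of order $\log n/n$, Lemma 3(iii) gives $\sup_T\|\bar\beta_\tau-\hat\beta_\tau\|=O_p(\log n/n)$. Crossing can thus be removed by a window far too narrow to change the asymptotic variance.

### 4.3 Uniform covariates

**Proposition 9.** *Let $x=(1,X_1,\dots,X_{p-1})^\top$ with independent $X_j\sim U(-1,1)$, and let $\gamma=(1,0,\dots,0)^\top$.*

*(i) The single quantile exponent is given by*

$$e^{-I_1}=\min_{u>0}\Big(\frac{\sinh u}{u}\Big)^{p-2}\,\frac{\sinh u-ue^{-u}}{u^2}.$$

*(ii) Fix $F$, the levels and the weights as in (A2) and (A4). As $p\to\infty$, the constant in Theorem 6 satisfies*

$$\frac1I=\{6p+O(\sqrt p)\}\,\max_{\tau\in T}\sum_k\frac{a_k(\tau)^2}{\lambda_k(\tau)}.$$

*Proof.* (i) In (3), $d=(1,-v)$ with $\|v\|_1=1$. By symmetry, we may take $v\ge0$. The inner minimum is concave and permutation invariant in $v$, so it is largest when the coordinates of $v$ are equal. By convexity and symmetry, the slope coordinates of $\theta$ may then be given a common value $u$. The expectation becomes $\mathbb E[(1-X_1)e^{u\sum_jX_j}]$, which is the displayed function. It is convex with negative derivative at zero, so its minimum has $u>0$.

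(ii) Write $\|v\|_Q^2=v^\top Qv$, $d=\gamma+v$, $X=z^\top\theta$ and $Y=z^\top v$. Then

$$\phi(d,\theta)=-\mathbb E[XY]-\mathbb E\big[|1+Y|\,(e^{s_dX}-1-s_dX)\big].$$

Linear forms in $z$ have sub-Gaussian norm at most an absolute constant times their $L^2$ norm. For $\|\theta\|_Q\le1$, Taylor's formula therefore gives

$$\phi(d,\theta)=-\theta^\top Qv-\tfrac12\|\theta\|_Q^2\{1+O(\|\theta\|_Q+\|v\|_Q)\},$$

with constants independent of $p$.

For small $v\neq0$, this is negative on the sphere $\|\theta\|_Q=4\|v\|_Q$. By concavity the maximizer lies inside that sphere, and so

$$J(\gamma+v)=\tfrac12\|v\|_Q^2\{1+O(\|v\|_Q)\}.\tag{12}$$

For arbitrary $v$, taking $\theta=-cv/\max(1,\|v\|_Q)$ gives $J(\gamma+v)\ge c\min(\|v\|_Q^2,\|v\|_Q)$.

Next, $\max_{\mathcal Z}z^\top Q^{-1}z=3p-2$. Put $v_k=d_k-\gamma$. By the Cauchy–Schwarz inequality, $G\le0$ implies

$$\sum_k\lambda_k\|v_k\|_Q^2\ge\Big\{(3p-2)\sum_ka_k^2/\lambda_k\Big\}^{-1}.$$

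Equality holds for a feasible choice $v_k\propto-(a_k/\lambda_k)Q^{-1}z$, with $z$ a vertex of the cube. This choice has $\|v_k\|_Q=O(p^{-1/2})$, so $I=O(1/p)$. The lower bound on $J$ then forces every minimizer to have $\|v_k\|_Q=O(p^{-1/2})$ as well. Applying (12) proves the claim. □

Numerical minimization in (i) gives $1/I_1\approx4.36$ for one covariate and $1/I_1\approx10.1$ for two. With one covariate, the critical window width is thus about $2.18\log n/n$. Replacing $J$ by the Gaussian rate $\frac12\|d-\gamma\|_Q^2$ would give the incorrect values $8$ and $14$ for $1/I_1$.

For equal weights, (ii) gives

$$\lim_{p\to\infty}\Gamma=\min_{\tau\in T}\frac{\big(\sum_k\lambda_k/f_{\tau_k}\big)^2}{\sum_k\lambda_k/f_{\tau_k}^2}.$$

This equals $K$ for uniform errors, so the upper bound in Theorem 7 cannot be improved. For normal errors, $K=9$ and the rule of Kim and Jung, the ratio at $\tau=0.3$ is about $8.6$.

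## 5 Conclusion

Single and combined regression quantiles stop crossing at a level spacing of $\log n/(nI)$, with $I$ given by (2). Combining a fixed number of moving levels changes this constant but not the order. Under equal weights, the gain is of order $K$ when the error density varies little across the window. It can fall below one when a slowly moving level meets a region of low density. Averaging over the whole window removes crossing once the width exceeds $\log n/(2nI_1)$.

The results allow an estimated scale but require deterministic combining weights. Plug-in weights involve residual quantiles, whose own fluctuations on the scale $1/n$ would need a separate analysis. Spline and kernel fits, extreme levels, and dimensions that grow with $n$ are also not covered.

## References

Bassett G, Koenker R (1982) An empirical quantile function for linear models with iid errors. Journal of the American Statistical Association 77:407–415

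Bondell HD, Reich BJ, Wang H (2010) Noncrossing quantile regression curve estimation. Biometrika 97:825–838

Chernozhukov V, Fernández-Val I, Galichon A (2010) Quantile and probability curves without crossing. Econometrica 78:1093–1125

Deheuvels P, Mason DM (1992) Functional laws of the iterated logarithm for the increments of empirical and quantile processes. The Annals of Probability 20:1248–1287

Erdős P, Rényi A (1970) On a new law of large numbers. Journal d'Analyse Mathématique 23:103–111

Esseen CG (1966) On the Kolmogorov–Rogozin inequality for the concentration function. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 5:210–216

Kim S, Jung Y. Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Korea University

Koenker R, Bassett G (1978) Regression quantiles. Econometrica 46:33–50

Koenker R, Zhao Q (1994) L-estimation for linear heteroscedastic models. Journal of Nonparametric Statistics 3:223–235

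Neocleous T, Portnoy S (2008) On monotonicity of regression quantile functions. Statistics & Probability Letters 78:1226–1229

Portnoy S (2012) Nearly root-n approximation for regression quantile processes. The Annals of Statistics 40:1714–1736

Rodrigues T, Fan Y (2017) Regression adjustment for noncrossing Bayesian quantile regression. Journal of Computational and Graphical Statistics 26:275–284

Tao T, Vu V (2006) Additive Combinatorics. Cambridge University Press

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer
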